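\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{A Short Proof of Sobolev Approximation\\
by Deep ReLU Networks in Log-Barron Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barron-type theorems identify functions that neural networks approximate at a rate free of the input dimension. Song, Ko and Hong obtained such a theorem for deep narrow networks: under a logarithmic moment condition on the Fourier transform, ReLU networks of width $d+4$ and depth $O(m)$ reach the error $O(m^{-1/2})$ in $L^2$, and with one more order of regularity they do so in $H^1$. We give a short, self-contained proof that treats both norms and all compact domains at once. It uses a single function of one variable, the distance to the nearest integer. Weighted averages of its translates are Fourier modes, and each translate is computed exactly by folding an interval in half repeatedly. The proof yields width $d+3$ and smaller constants. It also shows that the logarithm in the hypothesis can be replaced by its square root.
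\end{abstract}

\section{Introduction}\label{sec:introduction}
Neural networks are routinely used to represent functions of many variables, although worst-case bounds on their size grow exponentially with the dimension. One explanation, due to Barron \cite{barron}, is that a function with a decaying Fourier transform is an average of simple functions of linear forms, so that $m$ random samples approximate it to order $m^{-1/2}$. In the classical theory the samples are placed side by side in a shallow wide network.

Song, Ko and Hong \cite{skh} showed that a deep narrow network needs much less decay. Write
\[
\|f\|_{\sB^0}=\int_{\bR^d}|\hat f(\xi)|\diff\xi,\qquad
\|f\|_{\sB^{\log}}=\int_{\bR^d}\log_2(2+|\xi|_1)\,|\hat f(\xi)|\diff\xi .
\]
Their main theorem \cite[Theorem 5.7]{skh} states that if $\|f\|_{\sB^{\log}}<\infty$, $\Omega\subset\bR^d$ is compact and $m\in\bN$, then some ReLU network $F$ of width $d+4$ and depth $6C_1m\|f\|_{\sB^{\log}}/\|f\|_{\sB^0}$ satisfies
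\[
\|f-F\|_{L^2(\Omega)}\le\frac{2\pi^2}{\sqrt m}|\Omega|^{1/2}\|f\|_{\sB^0},
\qquad\text{where } C_1=\log_2(2+\diam\Omega).
\]
They also give a version for averages of $m$ networks of width $3$, and $H^1$ counterparts of both. Table~\ref{tab:summary} lists all of these statements.

\begin{table}[ht]
\centering
\caption{Approximation bounds in $H^s(\Omega)$, where $H^0=L^2$. Total depth is given in units of $m\|f\|_{\sB^{s,\log}}/\|f\|_{\sB^s}$ and error in units of $\pi^2|\Omega|^{1/2}\|f\|_{\sB^s}/\sqrt m$, with the norms defined in \eqref{eqn:norms}. The word ``each'' indicates an average of $m$ networks, and $C_2=\max\{1,\diam\Omega\}$.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc|c}
\toprule
 & $s$ & Compact set $\Omega$ & Width & Depth & Error\\
\midrule
\cite[Theorem 5.2]{skh} & $0$ & in $[0,1]^d$ & $3$ each & $5$ & $\sqrt3$\\
\cite[Corollary 5.4]{skh} & $0$ & in $[0,1]^d$ & $d+4$ & $6$ & $2$\\
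\cite[Theorem 5.7]{skh} & $0$ & arbitrary & $d+4$ & $6C_1$ & $2$\\
\cite[Theorem 6.1]{skh} & $1$ & in $[0,1]^d$ & $3$ each & $5$ & $\sqrt{11}$\\
\cite[Corollary 6.3]{skh} & $1$ & in $[0,1]^d$ & $d+4$ & $6$ & $4$\\
\cite[Theorem 6.4]{skh} & $1$ & arbitrary & $d+4$ & $6C_2\log_2(2+C_2)$ & $4C_2$\\
\midrule
\textbf{Section~\ref{sec:convergence}} & $0,1$ & in $[0,1]^d$ & $2$ each, or $d+3$ & $5/2$ & $\sqrt{5/2}$\\
\textbf{Section~\ref{sec:convergence}} & $0,1$ & arbitrary & $2$ each, or $d+3$ & $5C_1/2$ & $\sqrt{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

The proof in \cite{skh}, like its predecessors \cite{bn,lm}, builds a high-frequency cosine in two stages. A triangle wave supplies the oscillation. Its output is then fed into a randomly chosen piecewise linear profile, from a family designed to average to a cosine. Our observation is that the second stage can be deleted. If the randomness is put into the \emph{bias} of the first layer, the triangle wave itself averages to a cosine, simply because its first Fourier coefficient is not zero. There is then no family of profiles to design, integrate, compose or implement.

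The contributions of this paper are the following.
\begin{itemize}
\item We derive all six statements of \cite{skh} in Table~\ref{tab:summary} from one theorem. Its proof consists of two elementary lemmas and one expectation, and quotes no result from approximation theory.
\item The widths and constants improve. In the $H^1$ bound, the factor $C_2$ that multiplies both the depth and the error disappears.
\item As a by-product, the rate persists with $\sqrt{\log}$ in place of $\log$. In $L^2$, no smaller power of the logarithm gives such a bound.
\end{itemize}

Section~\ref{sec:related} describes the origin of the ideas we use. Sections~\ref{sec:notations} and~\ref{sec:convergence} contain the entire proof. Section~\ref{sec:beyond} treats the weaker moment condition, and Section~\ref{sec:conclusion} closes with a summary.

\section{Related Works}\label{sec:related}
For shallow wide networks, the sampling argument comes from Barron \cite{barron}, and in abstract form from Maurey \cite{pisier}. Periodic activation functions were studied by Mhaskar and Micchelli \cite{mm} and by Siegel and Xu \cite{sx}. The proof of \cite[Theorem 3]{sx} recovers a Fourier mode by averaging a periodic activation over its bias, and obtains Sobolev bounds in this way. Lemma~\ref{lemma:shift} is that identity for the triangle wave.

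For deep networks, Telgarsky \cite{telgarsky} used the fact that each layer can double the number of oscillations, together with a count of affine pieces for lower bounds. Bresler and Nagaraj \cite{bn} combined this with Fourier sampling. They introduced the two-stage construction described above and controlled the random size of the network through its moments. Liao and Ming \cite{lm} sharpened their rates, and \cite{skh} adapted the construction to bounded width and logarithmic weights. We keep the outline of these works: represent, sample and concatenate. More recently, Ma and Yang \cite{my} obtained faster rates under polynomial moment conditions, using networks of growing width.

Sums of triangle waves were realized by narrow networks in the work of Daubechies, DeVore, Foucart, Hanin and Petrova \cite{ddfhp}, and in several variables by Schneider and Vyb\'iral \cite{sv}. Lemma~\ref{lemma:fold} is a version of these constructions for real frequencies and arbitrary biases. Its extra neurons for the input and the running sum are standard, and appear in \cite{ddfhp} and \cite[Lemma 5.1]{skh}. Schneider, Ullrich and Vyb\'iral \cite{suv} applied triangle waves to periodic Barron classes. They expand a cosine in \emph{dilates} of the wave by M\"obius inversion, which limits their argument to smoothness below one. Using \emph{translates} leaves the frequency unchanged, and with it the depth and the size of the gradient.

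Thus the ingredients below are known. What we add is that the bias average from the shallow theory can replace the two-stage construction in the deep theory.

\section{Notations and Auxiliary Results}\label{sec:notations}
Target functions are real-valued and of the form $f(x)=\int_{\bR^d}\hat f(\xi)e^{2\pi i\xi\cdot x}\diff\xi$ with $\hat f\in L^1(\bR^d)$. We exclude the trivial case $f=0$. Fix $s\in\{0,1\}$, put $w(\xi)=(1+|\xi|_1)^s$ and $\lambda(\xi)=\log_2(2+|\xi|_1)$, and let
\begin{equation}\label{eqn:norms}
\|f\|_{\sB^s}=\int_{\bR^d}w\,|\hat f|\diff\xi,\qquad
\|f\|_{\sB^{s,\log}}=\int_{\bR^d}w\lambda\,|\hat f|\diff\xi .
\end{equation}
The log-Barron space $\sB^{s,\log}$ is defined by finiteness of the second norm, and $\sB^{0,\log}=\sB^{\log}$. For compact $\Omega$ we write $H^0(\Omega)=L^2(\Omega)$, and $\|u\|_{H^1(\Omega)}^2=\int_\Omega(u^2+|\nabla u|^2)\diff x$ for $u$ locally Lipschitz on $\bR^d$.

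A network of width $N$ and depth $L$ is a function $W\circ\relu\circ A_L\circ\dots\circ\relu\circ A_1$. Here the $A_l$ are affine maps into $\bR^N$, the map $W:\bR^N\to\bR$ is linear, and $\relu(t)=\max\{0,t\}$ acts on each coordinate. Zero neurons and identity layers can always be appended, so widths and depths are understood as upper bounds.

Throughout, $Q\subset\bR^d$ is a closed axis-parallel cube of side $D\ge1$, and
\[
\tau(t)=\operatorname{dist}(t,\bZ)
\]
is the triangle wave. It is even, $1$-periodic and $1$-Lipschitz, and $\tau(t)=|t|$ for $|t|\le\frac12$. The first lemma writes $f$ in terms of $\tau$.

\begin{lemma}[Shifting]\label{lemma:shift}
Let $a(\xi,b)=-\pi^2\operatorname{Re}\bigl(\hat f(\xi)e^{-2\pi ib}\bigr)$. Then, for all $x\in\bR^d$,
\[
f(x)=\int_{\bR^d}\int_0^1a(\xi,b)\,\tau(\xi\cdot x+b)\diff b\diff\xi .
\]
\end{lemma}
\begin{proof}
The substitution $u=t+b$ and periodicity give
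\[
\int_0^1\tau(t+b)e^{-2\pi ib}\diff b
=e^{2\pi it}\int_{-1/2}^{1/2}|u|e^{-2\pi iu}\diff u
=-\frac{e^{2\pi it}}{\pi^2}.
\]
Set $t=\xi\cdot x$, multiply by $-\pi^2\hat f(\xi)$, integrate in $\xi$ and take real parts.
\end{proof}

The second lemma computes a wave of frequency $\xi$ with $\ell(\xi)=1+\lceil\log_2(1+D|\xi|_1)\rceil$ layers. Since $4(1+u)\le(2+u)^2$ and $\lambda\ge1$, this number satisfies
\begin{equation}\label{eqn:cost}
\ell(\xi)\le\log_2\bigl(4D(1+|\xi|_1)\bigr)\le\log_2D+2\lambda(\xi)\le\log_2(4D)\,\lambda(\xi).
\end{equation}

\begin{lemma}[Folding]\label{lemma:fold}
On $Q$, a function $c\,\tau(\xi\cdot x+b)$ equals a network of width $2$ and depth $\ell(\xi)$, and a sum $\sum_{i=1}^mc_i\tau(\xi_i\cdot x+b_i)$ equals a network of width $d+3$ and depth $\sum_{i=1}^m\ell(\xi_i)$.
\end{lemma}
\begin{proof}
On $Q$, the values of $t=\xi\cdot x+b$ fill an interval of length $D|\xi|_1$. After adding an integer to $b$, we may therefore assume that $t\in[0,2^k]$, where $k=\ell(\xi)-1$. For an integer $j\ge0$, the fold
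\[
t\longmapsto\min\{t,\,2^j-t\}=\relu(t)-\relu(2t-2^j)
\]
maps $[0,2^j]$ to $[0,2^{j-1}]$, preserves the distance to $\bZ$, and takes one layer of two neurons. The folds $j=k,k-1,\dots,0$ carry $t$ to a point of $[0,\frac12]$ at distance $\tau(t)$ from $\bZ$. That point is $\tau(t)$.

For a sum, run these networks one after another. Give each layer $d+1$ more neurons, which hold the coordinates of $x$ and the sum of the terms already finished. Each of these values is stored with a large constant $M$ added, so that it is positive on $Q$ and passes through $\relu$ unchanged. The first layer of each new term reads its input from the copy of $x$ and adds the preceding term to the sum. In the last layer $x$ is no longer needed, so one of its neurons can hold the constant $M$. The output adds the last term to the stored sum and subtracts $M$.
\end{proof}

\section{$L^2$ and $H^1$ convergence}\label{sec:convergence}
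We now sample the integral in Lemma~\ref{lemma:shift} and realize the sample mean by Lemma~\ref{lemma:fold}.

\begin{theorem}\label{thm:main}
Let $s\in\{0,1\}$, $f\in\sB^{s,\log}$ and $m\in\bN$, and let $\Omega$ be a compact subset of a cube $Q$ of side $D\ge1$. There is a $\relu$ network $F$ of width $d+3$ and depth $L$ such that
\[
\|f-F\|_{H^s(\Omega)}^2\le\frac{5\pi^4}{2m}|\Omega|\,\|f\|_{\sB^s}^2
\qquad\text{and}\qquad
L\le\frac54\log_2(4D)\,m\,\frac{\|f\|_{\sB^{s,\log}}}{\|f\|_{\sB^s}} .
\]
On $Q$, the function $F$ is also the average of $m$ networks of width $2$ whose depths add up to $L$.
\end{theorem}
\begin{proof}
Draw $\xi$ with density $p=w|\hat f|/\|f\|_{\sB^s}$, draw $b$ independently and uniformly from $[0,1]$, and set
\[
g(x)=\frac{a(\xi,b)}{p(\xi)}\,\tau(\xi\cdot x+b).
\]
Lemma~\ref{lemma:shift} says that $\bE g(x)=f(x)$. If $s=1$, then also $\bE\nabla g(x)=\nabla f(x)$ by dominated convergence: $g$ is almost surely differentiable at any given $x$, and its Lipschitz constant is at most $\pi^2|\xi|_1|\hat f(\xi)|/p(\xi)$, which has finite mean.

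From $|\tau|,|\tau'|\le1$ we get $\|\tau(\xi\cdot x+b)\|_{H^s(\Omega)}^2\le|\Omega|\,w(\xi)^2$. Together with $\int_0^1a(\xi,b)^2\diff b=\frac{\pi^4}{2}|\hat f(\xi)|^2$ and \eqref{eqn:cost}, this gives
\begin{equation}\label{eqn:VK}
\bE\|g\|_{H^s(\Omega)}^2\le V:=\frac{\pi^4}{2}|\Omega|\int_{\{p>0\}}\frac{w^2|\hat f|^2}{p}\diff\xi,
\qquad
\bE\,\ell(\xi)\le K:=\log_2(4D)\int_{\bR^d}\lambda\,p\diff\xi .
\end{equation}

Take independent copies $g_1,\dots,g_m$ of $g$, with frequencies $\xi_1,\dots,\xi_m$, and put $F=\frac1m\sum_ig_i$ and $L=\sum_i\ell(\xi_i)$. Variances add at each point $x$, so integration over $\Omega$ gives $\bE\|f-F\|_{H^s(\Omega)}^2\le V/m$. Hence
\[
\bE\left[\frac15\cdot\frac{\|f-F\|_{H^s(\Omega)}^2}{V/m}+\frac45\cdot\frac{L}{mK}\right]\le1,
\]
where the first term is omitted if $|\Omega|=0$. For some outcome the bracket is at most $1$, and then
\begin{equation}\label{eqn:outcome}
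\|f-F\|_{H^s(\Omega)}^2\le\frac{5V}{m},\qquad L\le\frac54mK .
\end{equation}
For our density, $V=\frac{\pi^4}{2}|\Omega|\|f\|_{\sB^s}^2$ and $K=\log_2(4D)\|f\|_{\sB^{s,\log}}/\|f\|_{\sB^s}$, so these are the claimed bounds. Lemma~\ref{lemma:fold} realizes $F$ on $Q$ in both of the stated forms.
\end{proof}

The results of \cite{skh} follow by choosing the cube.

\begin{corollary}\label{cor:table}
Every statement in Table~\ref{tab:summary} holds.
\end{corollary}
\begin{proof}
If $\Omega\subset[0,1]^d$, take $D=1$, so that $\frac54\log_2(4D)=\frac52$. For arbitrary $\Omega$, take $D=1+\diam\Omega$. Then $4D\le(2+\diam\Omega)^2$, so that $\frac54\log_2(4D)\le\frac52C_1$. This proves the last two rows. They imply the other six, because $C_2\ge1$ and $C_1\le\log_2(2+C_2)$.
\end{proof}

\begin{remark}
Our norm $\|f\|_{\sB^0}=\|\hat f\|_{L^1}$ is the one used in the proofs of \cite{skh}. The definition displayed there has the weight $1+|\xi|_1^s$, which, read literally at $s=0$, doubles this norm. Under that reading, the first three rows of Table~\ref{tab:summary} allow twice the error and half the depth, namely $\frac52$, $3$ and $3C_1$. We chose the weights $\frac15$ and $\frac45$ so that Theorem~\ref{thm:main} covers this reading too.
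\end{remark}

\begin{remark}
Several parts of the argument in \cite{skh} are no longer needed. The two-parameter family $\gamma(t,r)$ and its piecewise integration (Lemma 3.1 there) give way to one Fourier coefficient. The network for $\gamma$ and the composition rule for symmetric profiles (Lemma 3.2 there) drop out, since the folds already output the function being sampled. The size of the domain affects only the number of folds. This removes the two rescaling arguments (Theorems 5.7 and 6.4 there) and the submultiplicativity lemma behind them (Lemma 5.6 there). Finally, one expectation selects the sample for either norm.
\end{remark}

\section{Beyond the Log-Barron Space}\label{sec:beyond}
Nothing above depends on this section. The derivation of \eqref{eqn:VK} and \eqref{eqn:outcome} is valid for any probability density $p$ that is positive where $\hat f\ne0$, provided $\|f\|_{\sB^s}$, $V$ and $K$ are finite. We may thus apply the classical rule for sampling with unequal costs, which divides the sampling probability by the square root of the cost (see \cite[Chapter 5]{cochran}).

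\begin{theorem}\label{thm:sqrt}
Let $s$, $\Omega$ and $D$ be as in Theorem~\ref{thm:main}, and suppose only that $B=\int_{\bR^d}w\lambda^{1/2}|\hat f|\diff\xi<\infty$. For every $L\in\bN$ there is a $\relu$ network $F$ of width $d+3$ and depth $L$ such that
\[
\|f-F\|_{H^s(\Omega)}\le\frac{5\pi^2}{2}\,B\sqrt{\frac{|\Omega|\log_2(4D)}{L}} .
\]
\end{theorem}
\begin{proof}
Take $p=w\lambda^{-1/2}|\hat f|/Z$, where $Z$ is the normalizing constant. Then $V=\frac{\pi^4}{2}|\Omega|BZ$ and $K=\log_2(4D)B/Z$, so the claim is that the squared error is at most $25VK/(2L)$. Let $m=\lfloor4L/(5K)\rfloor$. If $m\ge1$, then $m\ge2L/(5K)$, and the claim follows from \eqref{eqn:outcome} and Lemma~\ref{lemma:fold}. If $m=0$, take $F=0$. Jensen's inequality then gives $\|f\|_{H^s(\Omega)}^2\le\bE\|g\|_{H^s(\Omega)}^2\le V\le5VK/(4L)$.
\end{proof}

Counting affine pieces, as in \cite{telgarsky,bn}, shows that the power of $\lambda$ cannot be lowered in the $L^2$ bound.

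\begin{proposition}
Let $0\le\alpha<\frac12$, $N\in\bN$ and $\Omega=[0,1]^d$. There is no constant $C$ such that, for all real $f\in C_c^\infty(\bR^d)$ and all $L\in\bN$, some network $F$ of width $N$ and depth $L$ satisfies
\[
\|f-F\|_{L^2(\Omega)}\le CL^{-1/2}\int_{\bR^d}\lambda^\alpha|\hat f|\diff\xi .
\]
\end{proposition}
\begin{proof}
Along a line, each layer splits an affine piece into at most $N+1$ pieces. So $F$ has fewer than $n=(N+1)^L$ breakpoints on any line. Fix a real $\phi\in C_c^\infty(\bR^d)$ equal to $1$ on $\Omega$, and let $f(x)=\phi(x)\cos(4\pi nx_1)$.

On each segment crossing $\Omega$ in the direction $e_1$, the network is affine on at least $n$ of the $2n$ periods $[\frac{j}{2n},\frac{j+1}{2n}]$. On such a period the cosine is orthogonal to all affine functions, so the period contributes at least $\frac1{4n}$ to the squared error. Hence $\|f-F\|_{L^2(\Omega)}\ge\frac12$.

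On the other hand, $\hat f$ is the average of the two translates $\hat\phi(\cdot\pm2ne_1)$, and $\lambda(\xi\pm2ne_1)\le\lambda(\xi)+\log_2(1+n)$. Thus $\int\lambda^\alpha|\hat f|\diff\xi=O(L^\alpha)$, and the proposed bound tends to $0$ as $L\to\infty$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The approximation theorems of \cite{skh} rest on two properties of the distance to the nearest integer: it has a nonzero first Fourier coefficient, and it is invariant under folding. The first gives the integral representation, and the second makes the depth logarithmic in the frequency. The logarithmic weight measures the mean cost of a sample, and drawing costly samples less often reduces it to its square root. We have not determined whether the width $d+3$ can be lowered at the same rate, or whether that rate is optimal on $\sB^{\log}$ itself.

\end{document}
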